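# Direction Noise Is Cheap: Differentially Private Non-Convex Learning at the Rate of Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $N$ samples, $d$ parameters and privacy budget $\epsilon$, clipped DP-SGD guarantees a gradient norm of order $(\sqrt d/(N\epsilon))^{1/2}$ on non-convex losses. Privately estimating a single gradient costs only $\sqrt d/(N\epsilon)$. We show that this gap disappears in two standard noise models. First, for symmetric noise with no moments, noise in the magnitude of the gradient costs a factor $d$, while noise in its direction costs at most $\sqrt d$. For spherically symmetric noise and $N\epsilon\le d$, this gives the optimal rate $\tilde\Theta(\sqrt d/(N\epsilon))$. Second, for sub-exponential noise dominated by a known matrix $\Sigma$, global minimization and first- and second-order stationarity are all achievable at the rate $\sqrt{\operatorname{tr}\Sigma/N}+\operatorname{tr}(\Sigma^{1/2})/(N\epsilon)$, up to logarithms. This is the optimal rate of private mean estimation, for every $\Sigma$. The mechanisms are private on all datasets, but they are not computationally efficient.

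## 1 Introduction

DP-SGD [2] clips each sample gradient and adds noise to the sum. Auto-S [3], PSAC [4] and AdaSig [1] refine the clipping function. AdaSig, in particular, balances the distortion of the gradient's direction against that of its magnitude. Under symmetric gradient noise, it guarantees a gradient norm of order $(\sqrt d/(N\epsilon))^{1/2}$ [1, Theorem 7.5].

These refinements leave the exponent $1/2$ unchanged. Variance reduction raises it to $2/3$ when every sample loss is smooth [5, 6], whereas convex problems admit the exponent $1$ [5]. Must non-convex learning cost more privacy than estimating one gradient? We approach this question by applying the direction–magnitude distinction of [1] to the noise itself. Our contributions are as follows.

- **A direction–magnitude rate.** Let $r$ bound the median norm of the symmetric noise, and let $s$ be its scale along the gradient. For $N\epsilon\le d$, we obtain a population gradient norm of $\tilde O\big(\frac{sd}{N\epsilon}+\frac{r\sqrt d}{N\sqrt\epsilon}\big)$ (Theorem 7.6). Every spherically symmetric noise has $s=O(r/\sqrt d)$, however heavy its tails, so the exponent becomes $1$.
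- **The mean-estimation rate for every covariance.** When the noise is dominated by a known $\Sigma$, we attain this rate for global minimization (Theorem 7.8) and for first- and second-order stationarity (Corollary 7.10).
- **Optimality.** Quadratic and linear losses give matching lower bounds for the gradient norm and the excess risk (Theorem 7.11).

The noise may depend arbitrarily across parameter values, and the sample gradients need not be Lipschitz. The results concern sample complexity, since the mechanisms take at least exponential time. They do not settle the worst-case question for arbitrary smooth Lipschitz losses raised in [5, 7].

## 2 Related Work

**Private non-convex optimization.** The rate $(\sqrt d/(N\epsilon))^{2/3}$ of [5, 6] concerns the empirical gradient. A warm start from the exponential mechanism [10] gives $d^{2/3}/(N\epsilon)$, which is better when $d<N\epsilon$ [7]. Second-order guarantees appear in [7, 8]. For global minimization of worst-case Lipschitz losses, the rate $d/(N\epsilon)$ is optimal [9]. These works bound the norm of each sample gradient, whereas we use how the noise is spread over directions.

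**Private mean estimation.** The quantity $\operatorname{tr}(\Sigma^{1/2})/(N\epsilon)$ governs anisotropic mean estimation [11, 12]. Our lower bound is essentially that of [12]. We include a short fingerprinting proof [13] for completeness.

**Tools.** We use propose-test-release [14], clipping around an estimated center [15], and an envelope over deletions in the spirit of smooth sensitivity [16]. Chaining was used for private query release in [17], and multiscale Gibbs distributions for learning in [18]. Theorem 7.9 combines Ekeland's principle [19] with localization [20]. The new step is to make such mechanisms select among $e^{\Omega(d)}$ candidates with $N\ll d$ samples.

## 3 Preliminaries

Two datasets in $\mathcal Z^N$ are adjacent if they differ in one record. We write $Q\approx_{\epsilon,\delta}Q'$ if $Q(E)\le e^\epsilon Q'(E)+\delta$ and $Q'(E)\le e^\epsilon Q(E)+\delta$ for all events $E$. A mechanism is $(\epsilon,\delta)$-DP if its output laws on adjacent datasets are so related. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

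For utility, $\mathcal D=(z_1,\dots,z_N)$ is drawn i.i.d. The sample loss $\ell(\cdot,z)$ and the population loss $L$ are continuously differentiable on $\mathbb R^d$. We write
$$\mathbf g_i(\theta)=\nabla\ell(\theta,z_i),\qquad \Delta(\theta,z)=\nabla\ell(\theta,z)-\nabla L(\theta).$$
The *magnitude noise* is $\Delta^\parallel=\langle\Delta,\nabla L\rangle/\|\nabla L\|$, taken to be zero where $\nabla L=0$. The orthogonal part of $\Delta$ is the *direction noise*.

We denote by $[y]_{c\pm\tau}$ the projection of $y$ onto $[c-\tau,c+\tau]$, and by $C$ a sufficiently large universal constant. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters.

## 4 Direction and Magnitude Noise in Private Selection

This section is motivation only. Suppose we run the exponential mechanism on a net of $e^{\tilde O(d)}$ parameter vectors, scoring each by the norm of its average gradient. The error is $\tilde O(d)$ times the sensitivity of the score. To first order, a record affects that norm only through $\Delta^\parallel/N$. For spherical noise this is about $r/(N\sqrt d)$, which suggests an error of $r\sqrt d/(N\epsilon)$.

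There are two obstacles. First, when $N\ll d$, the net can contain points at which *all* records are atypical. Even the local sensitivity is then large. We will show that such points receive exponentially small total weight.

Second, anisotropic noise can be large in a few directions, and a single temperature pays for them with the entropy of all $d$ coordinates. We will give each noise scale its own temperature.

## 5 Proposed Mechanisms

Each construction defines a distribution $Q_{\mathcal D}$ on a finite set. Section 6 turns it into a private mechanism.

### 5.1 Margin Selection

The inputs are a point $\theta_0$ and the constants $F,\beta,r,s$ of Section 7. Put $\alpha_0=r/\sqrt N$. Let $\Theta$ be an $(\alpha_0/\beta)$-net of the ball of radius $2F/\alpha_0$ around $\theta_0$, with
$$\log|\Theta|\le k\triangleq d\log(1+4\beta FN/r^2).$$

We score a point by how well its sample gradients can be separated from the origin, ignoring large gradients and allowing $t$ exceptions. Let $M_t(\theta)$ be the supremum of all $M\in[0,2r]$ for which some $\mathbf u$ with $\|\mathbf u\|\le1$ satisfies
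$$\#\{i:\ \|\mathbf g_i(\theta)\|\le2r,\ \langle\mathbf u,\mathbf g_i(\theta)\rangle<M\}\le t.\tag{1}$$
The value $M=0$ is always feasible. Set
$$b=\Big\lfloor\frac N{100}\Big\rfloor,\quad \kappa=1+\frac k{N\epsilon},\quad \tau=200s,\quad \omega=\frac{50r}{\sqrt N},\quad \nu=\tau+\frac\omega{\sqrt\kappa},\quad\lambda=\frac{\epsilon b}{8\nu},$$
and let $\varphi(y)=\sqrt{y^2+\kappa\omega^2}$. For $\theta\in\Theta$, define
$$\hat q(\theta)=\max_{2b\le t\le3b}\Big\{\varphi(M_t(\theta))-\frac{2\nu}b(t-2b)\Big\},\qquad Q_{\mathcal D}(\theta)\propto e^{-\lambda\hat q(\theta)}.\tag{2}$$

### 5.2 Chained Clipping

The inputs are a nonzero matrix $\Sigma\succeq0$, a gradient bound $G$, a ball $\mathcal B$ of radius $R$, and a public $G$-Lipschitz penalty $\phi$. Define
$$\mathcal E\triangleq\sqrt{\frac{\operatorname{tr}\Sigma}N}+\frac{\operatorname{tr}(\Sigma^{1/2})}{N\epsilon}.\tag{3}$$

**The tree.** Use an eigenbasis of $\Sigma$, with the origin at the center of $\mathcal B$. Let $J=1+\lceil\log_2d\rceil$ and $\sigma_j=2^{1-j}\|\Sigma\|^{1/2}$. For $j<J$, block $j$ contains the coordinates whose eigenvalues have square roots in $(\sigma_j/2,\sigma_j]$. Block $J$ contains the rest. Let $d_j$ be the size of block $j$.

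The leaves are the points of $\mathcal B$ on the grid of spacing $R\mathcal E/(G\sqrt d)$. The level-$j$ ancestor of a leaf keeps its first $j$ blocks and sets the others to zero. A node at level $j-1$ thus has at most $e^{k_j}$ children, where $k_j=d_j\log(1+2G\sqrt d/\mathcal E)$. Set
$$\Lambda=16+\log\frac{NJ}\delta,\qquad s_j=R\sigma_j,\qquad\tau_j=\Lambda s_j,\qquad\lambda_j=\frac{\epsilon N}{64J\tau_j}.$$

**Clipped increments.** For an edge $e=(v,w)$ entering level $j$, let
$$h_{e,i}=\ell(w,z_i)+\phi(w)-\ell(v,z_i)-\phi(v).$$
Let $c_e$ be the average of these $N$ numbers after removing the $\lfloor N/4\rfloor$ smallest and the $\lfloor N/4\rfloor$ largest. Define
$$\hat m_e=\frac1N\sum_{i=1}^N[h_{e,i}]_{c_e\pm2\tau_j}.\tag{4}$$

**Sampling.** Given any edge weights $m$, put $V^m=0$ on the leaves. For $v$ at level $j-1$, with set of children $\mathrm{ch}(v)$, define
$$V^m(v)=-\frac1{\lambda_j}\log\Big(\frac1{|\mathrm{ch}(v)|}\sum_{w\in\mathrm{ch}(v)}e^{-\lambda_j(m_{vw}+V^m(w))}\Big),\tag{5}$$
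$$\pi^m(w\mid v)=\frac1{|\mathrm{ch}(v)|}e^{-\lambda_j(m_{vw}+V^m(w)-V^m(v))}.\tag{6}$$
Let $Q^m$ be the law of the leaf reached from the root under these transitions. We take $Q_{\mathcal D}=Q^{\hat m}$.

## 6 Privacy Analysis

Call $\mathcal D$ *unstable* if $Q_{\mathcal D}\approx_{\epsilon/2,\delta}Q_{\mathcal D'}$ fails for some adjacent $\mathcal D'$. Let $U(\mathcal D)$ be the Hamming distance to the set of unstable datasets, or $N$ if that set is empty.

> **Algorithm 1 (test and release).** Draw a Laplace variable $Z$ of scale $2/\epsilon$. If $U(\mathcal D)+Z>\frac2\epsilon\log\frac1\delta$, output $\hat\theta\sim Q_{\mathcal D}$. Otherwise, output $\perp$.

**Proposition 6.1.** *Algorithm 1 is $(\epsilon,\delta)$-DP. Moreover, let $\tilde Q$ be an $(\epsilon/2,0)$-DP mechanism and $b\le N$ an integer. Suppose that $\mathrm{TV}(Q_{\mathcal D'},\tilde Q_{\mathcal D'})\le\delta/3$ for all $\mathcal D'$ within distance $b$ of $\mathcal D$. Then the output law on $\mathcal D$ is within total variation $\delta/3+e^{-\epsilon b/2}/(2\delta)$ of $\tilde Q_{\mathcal D}$.*

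The reference mechanism $\tilde Q$ is used only in the analysis, so it may depend on the unknown population loss.

## 7 Utility Analysis

**Assumption 7.1.** $L(\theta_0)-\inf L\le F$.

**Assumption 7.2.** $\nabla L$ is $\beta$-Lipschitz.

**Assumption 7.3.** $\|\nabla L(\theta)\|\le G$ for all $\theta$.

**Assumption 7.4 (symmetric noise).** There are $r\ge G$ and $s>0$ such that, at every $\theta$, the vectors $\Delta$ and $-\Delta$ have the same law, $\Pr\{\|\Delta\|\le r\}\ge1/2$, and
$$\Pr\{|\Delta^\parallel|>x,\ \|\Delta\|\le3r\}\le4e^{-x/s},\qquad x\ge0.\tag{7}$$

**Assumption 7.5 (covariance envelope).** At every $\theta$, we have $\mathbb E\,e^{\langle\mathbf u,\Delta\rangle}\le e^{\mathbf u^\top\Sigma\mathbf u/2}$ whenever $\mathbf u^\top\Sigma\mathbf u\le1$.

Assumptions 7.1–7.4 are the model of [1], with $r$ at least the median noise norm. Condition (7) only defines the parameter $s$, since it always holds with $s=3r$. Assumption 7.5 is an alternative to Assumption 7.4 and requires no symmetry.

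**Theorem 7.6 (direction–magnitude rate).** *Let Assumptions 7.1–7.4 hold, and let $N\ge C\log(1/\delta)/\epsilon$. With probability at least $1-\delta$, Algorithm 1 with margin selection returns $\hat\theta$ such that*
$$\|\nabla L(\hat\theta)\|\le C\Big(\kappa s+r\sqrt{\frac\kappa N}\Big),\qquad\kappa=1+\frac{d\log(1+4\beta FN/r^2)}{N\epsilon}.$$

**Corollary 7.7.** *Suppose also that the noise is spherically symmetric at every $\theta$, with an arbitrary radial law, and that $N\epsilon\le d$. Then one may take $s=3r/\sqrt d$, and $\|\nabla L(\hat\theta)\|=\tilde O\big(r\sqrt d/(N\epsilon)\big)$.*

**Theorem 7.8 (global minimization).** *Let Assumptions 7.3 and 7.5 hold, and let $N\ge C\Lambda/\epsilon$. There is a number $a=\tilde O(\mathcal E)$, independent of $\mathcal B$ and $\phi$, such that Algorithm 1 with chained clipping satisfies*
$$(L+\phi)(\hat\theta)\le\min_{\mathcal B}(L+\phi)+aR$$
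*with probability at least $1-\delta$.*

**Theorem 7.9 (private variational principle).** *Let Assumptions 7.1, 7.3 and 7.5 hold. Fix $\eta>0$, put $M=\max\{1,\lceil\log_2(F/\eta)\rceil\}$, and let $N\ge CM\Lambda/\epsilon$. There are a number $\alpha$ with $\mathcal E\le\alpha=\tilde O(\mathcal E)$ and an $(\epsilon,\delta)$-DP mechanism such that, with probability at least $1-\delta$,*
$$L(\hat\theta)\le L(\theta)+\alpha\|\theta-\hat\theta\|+\eta\qquad\text{for all }\theta\in\mathbb R^d.\tag{8}$$

**Corollary 7.10.** *If Assumption 7.2 also holds and $\eta\le\mathcal E^2/\beta$, then (8) gives $\|\nabla L(\hat\theta)\|\le3\alpha$. If $\nabla^2L$ is $\rho$-Lipschitz and $\eta\le\mathcal E^{3/2}/\sqrt\rho$, it gives $\nabla^2L(\hat\theta)\succeq-5\sqrt{\rho\alpha}\,\mathbf I$.*

Since $\operatorname{tr}(\Sigma^{1/2})\le\sqrt{d\operatorname{tr}\Sigma}$, these rates are at most $\tilde O\big(\sqrt{\operatorname{tr}\Sigma}\,(N^{-1/2}+\sqrt d/(N\epsilon))\big)$ for every spectrum. The constants $F$, $\beta$ and $G$ enter only through logarithms.

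**Theorem 7.11 (optimality).** *Fix $\Sigma$ and let $\delta\le\epsilon/\sqrt d$. Consider $(\epsilon,\delta)$-DP mechanisms that succeed with probability at least $0.9$ on every instance with noise $\mathcal N(0,\Sigma)$.*

1. *Under Assumptions 7.1–7.3, the guaranteed gradient norm is $\Omega(\min\{\mathcal E,G,\sqrt{\beta F}\})$.*
2. *Under Assumption 7.3, the guaranteed excess risk on a ball of radius $R$ is $\Omega(R\min\{\mathcal E,G\})$.*

Each bound matches ours, or the trivial guarantee, up to logarithms. Taking $\Sigma=\frac{r^2}{2d}\mathbf I$ and $G=r$ shows that Corollary 7.7 is optimal as well.

## 8 Conclusion and Limitations

Under a known covariance envelope, and under spherical noise when $N\epsilon\le d$, non-convexity adds only logarithmic factors to the statistical cost of privacy. The proofs do not cover an unknown anisotropic $\Sigma$. They also give no gain when a constant fraction of the noise follows the gradient as it turns through many directions. We do not provide a polynomial-time algorithm attaining the stationarity rates.

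# APPENDIX

Appendix A comments on computation, and Appendix B proves the privacy guarantee. Margin selection is analyzed in Appendix C and chained clipping in Appendix D. Appendix E proves the lower bound.

## A Complexity Analysis

Both constructions evaluate $e^{\tilde O(d)}$ candidates, and computing $U$ requires a search over datasets. Some exponential cost is unavoidable in Theorem 7.8, which includes noiseless global minimization of a Lipschitz function as a special case.

We take $\mathcal Z$ to be standard Borel and $\ell$ to be jointly measurable. The sublevel sets of $U$ are then projections of Borel sets, so $U$ is universally measurable.

## B Proof of Proposition 6.1: Privacy Guarantee

*Proof.* The function $U$ has sensitivity at most one, so the test is $(\epsilon/2,0)$-DP. Consider two adjacent datasets. If their distributions $Q$ are $(\epsilon/2,\delta)$-close, composition gives the claim. Otherwise both datasets are unstable and pass the test with probability $\delta/2$. Their output laws are then within total variation $\delta/2$.

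For the second statement, take adjacent $\mathcal D'$ and $\mathcal D''$, both within distance $b$ of $\mathcal D$. Passing through $\tilde Q$ gives
$$Q_{\mathcal D'}(E)\le e^{\epsilon/2}Q_{\mathcal D''}(E)+(1+e^{1/2})\delta/3\le e^{\epsilon/2}Q_{\mathcal D''}(E)+\delta.$$
Hence $U(\mathcal D)\ge b$, and the test fails with probability at most $e^{-\epsilon b/2}/(2\delta)$. $\square$

## C Analysis of Margin Selection

### C.1 Preliminaries

By (1), $M_t$ is non-decreasing in $t$, and adjacent datasets satisfy
$$M_t(\theta;\mathcal D')\le M_{t+1}(\theta;\mathcal D).\tag{9}$$

**Lemma C.1.** *Fix $\theta$, and write $\mathbf g=\nabla L(\theta)$ and $\xi_\theta=(\|\mathbf g\|-\tau-M_b(\theta))_+$. Then $\mathbb E[e^{\lambda\xi_\theta}-1]\le e^{-N}$. Moreover, outside an event $B_\theta$ of probability at most $e^{-N/50}$,*
$$M_{4b}(\theta)\le\sqrt{(\|\mathbf g\|+\tau)^2+\omega^2}.\tag{10}$$

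*Proof.* If $\mathbf g=0$, then $\xi_\theta=0$. Otherwise, use $\mathbf u=\mathbf g/\|\mathbf g\|$ in (1). Every record counted there has $\|\Delta_i\|\le3r$. Thus $\xi_\theta>x$ requires more than $b$ such records with $\Delta_i^\parallel<-\tau-x$. By (7),
$$\Pr\{\xi_\theta>x\}\le2^N\big(4e^{-200-x/s}\big)^{N/100}\le e^{-N-Nx/(100s)}.$$
Since $\lambda\le N/(200s)$, integrating against $\lambda e^{\lambda x}$ proves the first claim.

For the second, let $I=\{\|\Delta\|\le r,\ |\Delta^\parallel|\le\tau\}$. This event is invariant under $\Delta\mapsto-\Delta$ and has probability at least $0.49$. For a unit vector $\mathbf v$, put
$$f_{\mathbf v}(\Delta)=\mathbf 1_I\min\{1,(1-\langle\mathbf v,\Delta\rangle/\omega)_+\}.$$
Symmetry gives $\mathbb Ef_{\mathbf v}\ge0.24$. With independent random signs $\varepsilon_i$,
$$\mathbb E\sup_{\mathbf v}\Big(\mathbb Ef_{\mathbf v}-\frac1N\sum_if_{\mathbf v}(\Delta_i)\Big)\overset{(a)}\le\frac2{\omega N}\mathbb E\Big\|\sum_i\varepsilon_i\mathbf 1_I(\Delta_i)\Delta_i\Big\|\overset{(b)}\le\frac{2r}{\omega\sqrt N}=0.04,$$
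where (a) uses symmetrization and the contraction inequality, and (b) uses Jensen's inequality.

By the bounded differences inequality, the supremum is at most $0.14$ except with probability $e^{-N/50}$. In that case, for every $\mathbf v$, at least $N/10>4b$ records lie in $I$ and have $\langle\mathbf v,\Delta_i\rangle\le\omega$.

Given $\|\mathbf u\|\le1$, decompose it as $\mathbf u_\parallel+\mathbf u_\perp$ relative to $\mathbf g$, and choose $\mathbf v$ with $\mathbf u_\perp=\|\mathbf u_\perp\|\mathbf v$. These records satisfy $\|\mathbf g_i\|\le2r$ and
$$\langle\mathbf u,\mathbf g_i\rangle\le\|\mathbf u_\parallel\|(\|\mathbf g\|+\tau)+\|\mathbf u_\perp\|\omega.$$
The Cauchy–Schwarz inequality now gives (10). $\square$

Put $q^*(\theta)=\varphi(\|\nabla L(\theta)\|)$. Define $\tilde q$ as in (2), but with $\varphi(M_t)$ replaced by $[\varphi(M_t)]_{q^*\pm\nu}$. Let $\tilde Q\propto e^{-\lambda\tilde q}$ and $Q^*\propto e^{-\lambda q^*}$.

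**Lemma C.2.** *On every dataset, $|\tilde q-q^*|\le\nu$ and $\tilde Q\le e^{N/400}Q^*$. The mechanism $\tilde Q$ is $(\epsilon/2,0)$-DP.*

*Proof.* Every term in the maximum is at most $q^*+\nu$, and the term $t=2b$ is at least $q^*-\nu$. Hence $\tilde Q/Q^*\le e^{2\lambda\nu}\le e^{N/400}$.

By (9), a term with $t<3b$ exceeds the term $t+1$ for an adjacent dataset by at most $2\nu/b$. The term $t=3b$ is at most $q^*-\nu$. Thus $\tilde q$ has sensitivity $2\nu/b$, and the privacy loss is at most $4\lambda\nu/b=\epsilon/2$. $\square$

### C.2 Proof of Theorem 7.6

*Proof.* Let $\mathcal D'$ be within distance $b$ of $\mathcal D$. For $2b\le t\le3b$, inequality (9) gives $M_b(\mathcal D)\le M_t(\mathcal D')\le M_{4b}(\mathcal D)$. Since $\varphi$ is non-decreasing and 1-Lipschitz on $[0,\infty)$,
$$\varphi(M_t(\mathcal D'))\ge q^*-\nu-\xi_\theta.$$
Outside $B_\theta$, inequality (10) also gives
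$$\varphi(M_t(\mathcal D'))\le q^*+\tau+\frac{\omega^2}{2\sqrt\kappa\,\omega}\le q^*+\nu.$$
This is where direction noise enters only at second order.

Consequently, on $\mathcal D'$, the ratio $Y=e^{-\lambda(\hat q-\tilde q)}$ is at most $e^{\lambda\xi_\theta}$, and it is at least $1$ outside $B_\theta$. We obtain
$$\mathrm{TV}(Q_{\mathcal D'},\tilde Q_{\mathcal D'})\overset{(a)}\le\mathbb E_{\tilde Q_{\mathcal D'}}|Y-1|\overset{(b)}\le W\triangleq e^{N/400}\sum_\theta Q^*(\theta)\big(e^{\lambda\xi_\theta}-1+\mathbf 1_{B_\theta}\big),$$
where (a) holds because $Q_{\mathcal D'}\propto Y\tilde Q_{\mathcal D'}$, and (b) uses Lemma C.2.

The variable $W$ does not depend on $\mathcal D'$, and $Q^*$ is deterministic. Lemma C.1 therefore gives $\mathbb EW\le2e^{-N/60}$, with no union bound over $\Theta$. By Markov's inequality, $W\le\delta/3$ except with probability $\delta/6$. Proposition 6.1 then couples the output with a draw from $\tilde Q_{\mathcal D}$, with total failure probability at most $2\delta/3$.

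It remains to bound the error of that draw. A minimizer of $L+\frac{\alpha_0^2}{4F}\|\cdot-\theta_0\|^2$ lies within $2F/\alpha_0$ of $\theta_0$ and has $\|\nabla L\|\le\alpha_0$. Some point of $\Theta$ therefore has $\|\nabla L\|\le2\alpha_0$.

Except with probability $\delta/4$, the draw has score at most $\min\tilde q+(k+\log(4/\delta))/\lambda$. Hence
$$\|\nabla L(\hat\theta)\|\le q^*(\hat\theta)\le2\alpha_0+\sqrt\kappa\,\omega+2\nu+\frac{k+\log(4/\delta)}\lambda=O\big(\sqrt\kappa\,\omega+\kappa\nu\big).$$
Substituting $\omega$ and $\nu$ proves the theorem. $\square$

### C.3 Proof of Corollary 7.7

*Proof.* Condition on any value of $\|\Delta\|$ that is at most $3r$. With $s=3r/\sqrt d$, the spherical cap bound gives $\Pr\{|\Delta^\parallel|>x\}\le2e^{-x^2/(2s^2)}\le4e^{-x/s}$. Now apply Theorem 7.6 with $\kappa=\tilde O(d/(N\epsilon))$. $\square$

## D Analysis of Chained Clipping

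### D.1 Preliminaries

In this appendix, $b=\lfloor N/8\rfloor$. For an edge $e=(v,w)$ entering level $j$, put $m_e^*=(L+\phi)(w)-(L+\phi)(v)$. Then
$$X_i\triangleq h_{e,i}-m_e^*=\int_0^1\langle\Delta(v+t(w-v),z_i),w-v\rangle\,dt.$$
Since $(w-v)^\top\Sigma(w-v)\le s_j^2$, Assumption 7.5 with Jensen's and Markov's inequalities gives
$$\mathbb Ee^{tX_i}\le e^{t^2s_j^2/2}\quad(|t|\le1/s_j),\qquad\Pr\{|X_i|>x\}\le4e^{-x/s_j}.\tag{11}$$

Let $\tilde c_e$ be the same trimmed average as $c_e$, computed from the numbers $[h_{e,i}]_{m_e^*\pm\tau_j}$. Define $\tilde m_e$ by (4), with $\tilde c_e$ in place of $c_e$. Hats, tildes and stars on $V$, $\pi$ and $Q$ refer to the corresponding edge weights.

**Lemma D.1.** *The mechanism $\tilde Q$ is $(\epsilon/2,0)$-DP. On every dataset, $\tilde\pi\le A\pi^*$, where $A=e^{N/(5J)}$.*

*Proof.* Suppose two sets of weights differ by at most $x\tau_j$ on the edges entering each level $j$. By (5), their values $V$ at level $j$ differ by at most $x\sum_{l>j}\tau_l\le x\tau_j$. Their transition probabilities therefore differ by a factor of at most
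$$e^{4x\lambda_j\tau_j}=e^{x\epsilon N/(16J)}.\tag{12}$$

Replacing one record moves all order statistics of the projected numbers in the same direction, by a total of at most $2\tau_j$. It thus changes $\tilde c_e$ by at most $4\tau_j/N$, and $\tilde m_e$ by at most $8\tau_j/N$. Taking $x=8/N$ in (12) and multiplying over the $J$ levels proves privacy. Since $|\tilde m_e-m_e^*|\le3\tau_j$, taking $x=3$ proves the second claim. $\square$

**Lemma D.2.** *For each edge $e$ entering level $j$, there is a variable $\xi_e=\xi_e(\mathcal D)\ge0$ with $\mathbb E[e^{2\lambda_j\xi_e}-1]\le e^{-N}$, such that $|\hat m_e-\tilde m_e|\le\xi_e$ on every dataset within distance $b$ of $\mathcal D$.*

*Proof.* Let $\xi_e$ be the least $x\ge0$ such that at most $b$ of the $|X_i|$ exceed $\tau_j+x$. A dataset within distance $b$ has at most $2b\le\lfloor N/4\rfloor$ values farther than $\tau_j+\xi_e$ from $m_e^*$, and trimming removes them all. Projection moves each retained order statistic by at most $\xi_e$. Hence $|\hat m_e-\tilde m_e|\le|c_e-\tilde c_e|\le\xi_e$.

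By (11) and $\Lambda\ge16$,
$$\Pr\{\xi_e>x\}\le2^N\big(4e^{-\Lambda-x/s_j}\big)^{N/8}\le e^{-N-Nx/(8s_j)}.$$
Integration gives the moment bound, because $2\lambda_j\le N/(16s_j)$. $\square$

**Lemma D.3.** *Except with probability $15Je^{-3N/5}/\delta^2$, every $\mathcal D'$ within distance $b$ of $\mathcal D$ satisfies $\mathrm{TV}(Q_{\mathcal D'},\tilde Q_{\mathcal D'})\le\delta/3$.*

*Proof.* Set $\Xi=0$ on the leaves. For $v$ at level $j-1$, define $\Xi_v\ge0$ by
$$e^{\lambda_j\Xi_v}-1=A\sum_w\pi^*(w\mid v)\big(e^{\lambda_j(\xi_{vw}+\Xi_w)}-1\big).\tag{13}$$
These variables depend only on $\mathcal D$.

On $\mathcal D'$, write $Y_w=\hat m_{vw}-\tilde m_{vw}+\hat V(w)-\tilde V(w)$. Equations (5) and (6) give
$$e^{-\lambda_j(\hat V(v)-\tilde V(v))}=\sum_w\tilde\pi(w\mid v)e^{-\lambda_jY_w}.$$
This identity, together with Jensen's inequality for its reciprocal, yields
$$e^{\lambda_j|\hat V(v)-\tilde V(v)|}-1\le\sum_w\tilde\pi(w\mid v)\big(e^{\lambda_j|Y_w|}-1\big).$$
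By induction and Lemmas D.1 and D.2, we have $|\hat V-\tilde V|\le\Xi$ at every node.

Next, the relation $\lambda_{j+1}=2\lambda_j$ implies
$$e^{\lambda_j(\xi_{vw}+\Xi_w)}\le\tfrac12e^{2\lambda_j\xi_{vw}}+\tfrac12e^{\lambda_{j+1}\Xi_w}.$$
No independence between edges is needed here. Taking expectations in (13) and inducting from the leaves gives
$$\mathbb E[e^{\lambda_j\Xi_v}-1]\le A^{J-j+1}e^{-N}\le e^{-4N/5}.\tag{14}$$

For a root-to-leaf path $(v_0,\dots,v_J)$, put $H=\sum_j\lambda_j(\xi_{v_{j-1}v_j}+\Xi_{v_j}+\Xi_{v_{j-1}})$. Then
$$\mathrm{KL}(\tilde Q_{\mathcal D'}\|Q_{\mathcal D'})\overset{(a)}\le\mathbb E_{\tilde Q_{\mathcal D'}}H\overset{(b)}\le W\triangleq A^J\,\mathbb E_{Q^*}H,$$
where (a) follows from (6), and (b) from Lemma D.1.

The law $Q^*$ is deterministic. Lemma D.2, inequality (14) and $x\le e^x-1$ therefore give $\mathbb EW\le3Je^{-3N/5}$. By Markov's inequality, $W\le\delta^2/5$ except with the stated probability. Pinsker's inequality finishes the proof. $\square$

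### D.2 Proof of Theorem 7.8

*Proof.* By Lemma D.3 and Proposition 6.1, the output can be coupled with a draw from $\tilde Q_{\mathcal D}$, except with probability $2\delta/3$. We analyze that draw.

The clipping interval for $\tilde m_e$ contains $[m_e^*-\tau_j,m_e^*+\tau_j]$. Therefore
$$\frac1N\sum_i\min\{X_i,\tau_j\}\le\tilde m_e-m_e^*\le\frac1N\sum_i\max\{X_i,-\tau_j\}.$$
For $0\le t\le1/s_j$, inequality (11) gives $\mathbb Ee^{t\max\{X_i,-\tau_j\}}\le e^{t^2s_j^2/2}(1+4e^{-\Lambda})$. The lower side is analogous. Since $(1+4e^{-\Lambda})^N\le e$, Chernoff's method gives
$$\Pr\Big\{|\tilde m_e-m_e^*|>s_j\Big(\sqrt{\frac{2x}N}+\frac{2x}N\Big)\Big\}\le2e^{1-x}.\tag{15}$$
At most $e^{k_1+\dots+k_j}$ edges enter level $j$. With $x=k_1+\dots+k_j+\Lambda$, these bounds hold on all edges except with probability $2Je^{1-\Lambda}$.

By (6), a sampled step has $\tilde m_{vw}+\tilde V(w)-\tilde V(v)>\Lambda/\lambda_j$ with probability at most $e^{-\Lambda}$. By (5), every edge satisfies $\tilde V(v)\le\tilde m_{vw}+\tilde V(w)+k_j/\lambda_j$. Telescoping shows that, except with probability $Je^{-\Lambda}$, the total $\tilde m$-weight of the sampled path is within $\sum_j(k_j+\Lambda)/\lambda_j$ of the minimum.

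Combine this with (15), and use $\sum_{j\ge l}s_j\le2s_l$. The excess of $L+\phi$ over the best leaf is at most
$$C\sum_{j=1}^Js_j\Big(\sqrt{\frac{k_j+\Lambda}N}+\frac{J\Lambda(k_j+\Lambda)}{N\epsilon}\Big).\tag{16}$$

Since $\sigma_J\le\sigma_1/d$, the blocks satisfy
$$\sum_jd_j\sigma_j\le3\operatorname{tr}(\Sigma^{1/2}),\qquad\sum_j\sigma_j\sqrt{d_j}\le\sqrt{5J\operatorname{tr}\Sigma}.$$
Also, $\sum_j\sigma_j\le2\|\Sigma\|^{1/2}$. Thus (16) is $\tilde O(R\mathcal E)$.

Finally, rounding a minimizer coordinatewise toward the center produces a leaf and costs at most $2R\mathcal E$. The failure probabilities sum to less than $\delta$. $\square$

### D.3 Proof of Theorem 7.9

*Proof.* Take $M$ disjoint groups of $\lfloor N/M\rfloor$ records. Let $a$ be the accuracy in Theorem 7.8 for one group, with $\delta/M$ in place of $\delta$, enlarged if necessary so that $a\ge\mathcal E$. Put $\alpha=2aM=\tilde O(\mathcal E)$. If $\alpha\ge G$, then $\theta_0$ already satisfies (8).

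Otherwise, set $R_m=2^{-m}F/(2a)$. Obtain $\theta_{m+1}$ by applying Theorem 7.8 to a fresh group, on the ball of radius $R_m$ around $\theta_m$, with the penalty
$$\phi_m(\theta)=2a(m+1)\|\theta-\theta_m\|.$$
On output $\perp$, keep $\theta_m$. Each record is used in only one round, so the procedure is $(\epsilon,\delta)$-DP. All rounds succeed with probability at least $1-\delta$.

On this event, we prove by induction that
$$L(\theta_m)\le L(\theta)+2am\|\theta-\theta_m\|+2aR_m\qquad\text{for all }\theta.\tag{17}$$
The case $m=0$ is Assumption 7.1. By (17), every $\theta$ outside the current ball satisfies $(L+\phi_m)(\theta)\ge L(\theta_m)$. The minimum of $L+\phi_m$ over the ball is therefore its global minimum. For every $\theta$,
$$L(\theta_{m+1})\overset{(a)}\le L(\theta)+\phi_m(\theta)-\phi_m(\theta_{m+1})+aR_m\overset{(b)}\le L(\theta)+2a(m+1)\|\theta-\theta_{m+1}\|+2aR_{m+1},$$
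where (a) is Theorem 7.8 and (b) is the triangle inequality. Since $2aR_M\le\eta$, the point $\hat\theta=\theta_M$ satisfies (8). $\square$

### D.4 Proof of Corollary 7.10

*Proof.* Apply (8) at the point a distance $\alpha/\beta$ from $\hat\theta$ along $-\nabla L(\hat\theta)$. Smoothness gives $\|\nabla L(\hat\theta)\|\le\alpha/2+\alpha+\beta\eta/\alpha\le3\alpha$.

For a unit vector $\mathbf v$, average (8) over the points $\hat\theta\pm t\mathbf v$. This yields
$$0\le\frac{t^2}2\mathbf v^\top\nabla^2L(\hat\theta)\mathbf v+\frac{\rho t^3}6+\alpha t+\eta.$$
Taking $t=\sqrt{\alpha/\rho}$ and using $\eta\le\alpha t$ proves the second claim. $\square$

## E Proof of Theorem 7.11: Lower Bound

*Proof.* Restricting to its range, we may assume that $\Sigma$ is invertible. Fix $0<\zeta\le\mathcal E/80$. Draw $\mu\sim\mathcal N(0,\Gamma)$ with $\operatorname{tr}\Gamma=\zeta^2$, and then draw $z_i\sim\mathcal N(\mu,\Sigma)$. For any private output $\hat{\mathbf u}$ in the unit ball, Gaussian integration by parts gives
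$$\mathbb E\langle\hat{\mathbf u},\mu\rangle=\sum_i\mathbb E\langle\hat{\mathbf u},\Gamma\Sigma^{-1}(z_i-\mu)\rangle.\tag{18}$$
We first choose $\Gamma$ so that (18) is at most $\zeta/10$.

If the first term of (3) is the larger one, take $\Gamma=\zeta^2\Sigma/\operatorname{tr}\Sigma$. The Cauchy–Schwarz inequality bounds (18) by $\zeta^2\sqrt{N/\operatorname{tr}\Sigma}\le\zeta/10$.

Otherwise, take $\Gamma=t\Sigma^{1/2}$ with $t=\zeta^2/\operatorname{tr}(\Sigma^{1/2})$. Put $\mathbf x_i=\Sigma^{-1/2}(z_i-\mu)$, and let $\hat{\mathbf u}'$ be the output after replacing $z_i$ by an independent copy. Then
$$\mathbb E\langle\hat{\mathbf u},\mathbf x_i\rangle\overset{(a)}\le\mathbb E\langle\hat{\mathbf u}',\mathbf x_i\rangle+(e^\epsilon-1)\mathbb E|\langle\hat{\mathbf u}',\mathbf x_i\rangle|+2\delta\,\mathbb E\|\mathbf x_i\|\overset{(b)}\le4\epsilon,$$
where (a) applies privacy to the positive and negative parts, conditionally on both datasets, and (b) uses the independence of $\hat{\mathbf u}'$ and $\mathbf x_i\sim\mathcal N(0,\mathbf I)$. Thus (18) is at most $4N\epsilon t\le\zeta/10$.

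Now suppose that, for every $\|\mu\|\le10\zeta$,
$$\Pr\{\langle\hat{\mathbf u},\mu\rangle\ge\|\mu\|-2\gamma\}\ge0.9.\tag{19}$$
The Gaussian bound $\mathbb E\|\mu\|^4\le3\zeta^4$ and Hölder's inequality give $\mathbb E\|\mu\|\ge\zeta/\sqrt3$. Also, $\mathbb E[\|\mu\|\mathbf 1_{\|\mu\|>10\zeta}]\le\zeta/10$. Since $\langle\hat{\mathbf u},\mu\rangle\ge-\|\mu\|$ always holds,
$$\frac\zeta{10}\ge\mathbb E\langle\hat{\mathbf u},\mu\rangle\ge\frac{0.8\,\zeta}{\sqrt3}-\frac\zeta5-2\gamma.$$
It follows that $\gamma\ge0.08\,\zeta$.

For excess risk, take $\ell(\theta,z)=-\langle z,\theta\rangle$ on a ball centered at zero, with $\zeta=\min\{\mathcal E,G\}/80$. An excess risk of at most $2\gamma R$ gives (19) for $\hat{\mathbf u}=\hat\theta/R$.

For stationarity, take $\theta_0=0$, $\zeta=\min\{\mathcal E,G,\sqrt{\beta F}\}/80$, and
$$\ell(\theta,z)=H(\theta)-\langle z,\theta\rangle,\qquad H(\theta)=\max_{\|\mathbf y\|\le10\zeta}\Big\{\langle\mathbf y,\theta\rangle-\frac{\|\mathbf y\|^2}{2\beta}\Big\}.$$
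Here $H$ is a quadratic, extended with bounded slope. When $\|\mu\|\le10\zeta$, the population loss is $\beta$-smooth, its gradient has norm at most $20\zeta\le G$, and its gap is $\|\mu\|^2/(2\beta)\le F$.

If $\|\nabla L(\hat\theta)\|=\|\nabla H(\hat\theta)-\mu\|\le\gamma$, then the unit vector along $\nabla H(\hat\theta)$ satisfies the inequality in (19); take $\hat{\mathbf u}=0$ if this gradient vanishes. Both lower bounds follow. $\square$
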